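\documentclass[fleqn,12pt]{article}
\usepackage{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Qbar}{\overline{\mathbf{Q}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Counting Present-Biased Discount Functions in Dynamic Discrete Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
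\noindent We give a short, elementary proof of the bound of Abbring, Daljord, and Iskhakov on the number of sophisticated quasi-hyperbolic discount functions that fit dynamic discrete choice data under two exclusion restrictions. In place of B\'ezout's theorem, we check that one explicit linear map is injective. The argument covers finite and infinite horizons. For the latter, we show that the original regularity condition cannot hold, and obtain a smaller bound under a weaker condition that can. We also shorten the proof that the infinite horizon model has a solution.
\end{abstract}

\section{Introduction}

Choices and state transitions do not by themselves reveal how an agent discounts the future \citep{magnacthesmar02}. \citet{abbringdaljord20} showed that an exclusion restriction on utility narrows a geometric discount factor down to a discrete set. \citet{adi20}, hereafter ADI, carried this approach over to a sophisticated agent with a \emph{present-bias factor} $\beta$ and a \emph{standard discount factor} $\delta$, in a version of the model of \citet{fangwang15}. Their main result (their Theorem 2) is that, with horizon $T$, two exclusion restrictions in periods $t_a$ and $t_b$ leave at most $(T-t_a)(T-t_b)$ pairs $(\beta,\delta)$, provided that the implied polynomial moment conditions have no common factor. Their Theorem 5 states the bound $J^2$ for a stationary model with $J$ states.\footnote{\citet{tsubota26} obtained point identification with a finite horizon under different assumptions, which include time-invariant utility and $J-1$ restrictions on it.}

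We first reprove the finite horizon bound. ADI solve for the value function and then invoke B\'ezout's theorem. That theorem is stated in terms of total degrees, which here can be twice the remaining horizons, so a direct application gives only $4(T-t_a)(T-t_b)$. One can recover the stated bound by passing to the variables $\beta\delta$ and $\delta$, as ADI do in a three-period example, and checking that this creates no common factors and merges no solutions. The count itself is then still left to B\'ezout's theorem.

Our proof uses one feature of the moment conditions: $\beta$ never appears to a higher power than $\delta$. The power of $\delta$ can be read as a date, so there are $j+1$ possible terms at date $j$. Postponing a block of $T-t_a$ consecutive dates by $T-t_b$ periods therefore makes room for $(T-t_a)(T-t_b)$ more coefficients. Lemma \ref{l:count} shows that each solution takes up one of them. Apart from the logit formulas, we use only unique factorization of polynomials and the fact that an injective linear map cannot lower dimension.

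Lemma \ref{l:count} is a form of B\'ezout's inequality, and the idea of proving that inequality by comparing dimensions of spaces of polynomials is classical. The closest arguments are those of \citet[Section 5.3]{fulton08} and \citet{guth12}, who credits \citet[Exercise 13.17]{harris92}. They compute dimensions of quotients of a polynomial ring. By confining one multiplier to a block of dates, we avoid the quotients, the computation of a kernel, and the change of variables. The value recursion \eqref{eq:recursion} and the moment conditions are ADI's. We derive them again to keep the paper self-contained.

We then turn to the infinite horizon. There, ADI's two polynomials always share the factor $1-\delta$, so that the condition of their Theorem 5 is never met. \citet[Proposition 2]{haoetal26} noted this root for geometric discounting. We allow any common factor that does not vanish on the parameter space and obtain the bound $(J-1)^2$. Under a rank condition, a separate argument that needs no factorization gives $(J-1)(J-2)/2$. We also give a shorter proof of ADI's existence result.

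\section{Model}
\label{s:model}

\subsection{Primitives}

In each period $t=1,\ldots,T$, an agent sees a state $x$ from a set $\mathcal X$ with $J$ elements and shocks $\epsilon=(\epsilon_1,\ldots,\epsilon_K)$. She then picks an action $k\in\{1,\ldots,K\}$. This yields utility $u_{k,t}(x)+\epsilon_k$, with $u_{K,t}=0$, and a next state drawn from row $\bQ_k(x)$ of a $J\times J$ stochastic matrix $\bQ_k$. The shocks are independent across actions and periods and of the current state and the past. They are type 1 extreme value with mean zero.\footnote{Any other location shifts each period's values by a constant and leaves choices unchanged.} Utility $j\geq1$ periods ahead has weight $\beta\delta^j$, with $\beta\in(0,1]$ and $\delta\in[0,\infty)$.

\subsection{Choices}

The agent correctly anticipates the strategies $\sigma_t(x,\epsilon)$ of her later selves. A \emph{perception perfect strategy} \citep{odonoghuerabin99}, its choice specific values $w_{k,t}$, and its $J\times1$ vectors of long run values $\bv_t$ satisfy $\bv_{T+1}=\mathbf 0$ and
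\begin{align}
w_{k,t}(x)&=u_{k,t}(x)+\beta\delta\,\bQ_k(x)\bv_{t+1},\label{eq:w}\\
\sigma_t(x,\epsilon)&\in\arg\max_k\,\{w_{k,t}(x)+\epsilon_k\},\label{eq:sigma}\\
v_t(x)&=\E\left[u_{\sigma,t}(x)+\epsilon_\sigma+\delta\,\bQ_\sigma(x)\bv_{t+1}\right],\label{eq:v}
\end{align}
where $\sigma$ abbreviates $\sigma_t(x,\epsilon)$ and the expectation is over $\epsilon$. By the logit formulas \citep{mcfadden78}, the choice probabilities $s_{k,t}(x)$ and the expected maximum are
\begin{equation}
\label{eq:logit}
s_{k,t}(x)=\frac{e^{w_{k,t}(x)}}{\sum_l e^{w_{l,t}(x)}}
\quad\text{and}\quad
\E\left[w_{\sigma,t}(x)+\epsilon_\sigma\right]=\ln\sum_l e^{w_{l,t}(x)}.
\end{equation}

\section{Identification}
\label{s:identification}

The data are the matrices $\bQ_k$ and the probabilities $s_{k,t}(x)>0$. They determine the vectors $\bmm_t$ with entries $m_t(x)=-\ln s_{K,t}(x)$ and the stochastic matrices $\Qbar_t$ with rows $\Qbar_t(x)=\sum_k s_{k,t}(x)\bQ_k(x)$.

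\subsection{Values as polynomials in the discount factors}

By \eqref{eq:w}, the expression inside the expectation in \eqref{eq:v} equals $w_{\sigma,t}(x)+\epsilon_\sigma+(\delta-\beta\delta)\bQ_\sigma(x)\bv_{t+1}$. By \eqref{eq:logit}, its first two terms have expectation $m_t(x)+w_{K,t}(x)=m_t(x)+\beta\delta\,\bQ_K(x)\bv_{t+1}$. Hence
\begin{equation}
\label{eq:recursion}
\bv_t=\bmm_t+\left[\beta\delta\,\bQ_K+(\delta-\beta\delta)\Qbar_t\right]\bv_{t+1}.
\end{equation}
From here on, we let \eqref{eq:recursion} and $\bv_{T+1}=\mathbf 0$ define $\bv_t$ as a vector of polynomials in $(\beta,\delta)$ with known coefficients. As in \citet{hotzmiller93}, \eqref{eq:w} and \eqref{eq:logit} also give
\begin{equation}
\label{eq:odds}
\ln\frac{s_{k,t}(x)}{s_{K,t}(x)}=u_{k,t}(x)+\beta\delta\left[\bQ_k(x)-\bQ_K(x)\right]\bv_{t+1}.
\end{equation}
So the data and $(\beta,\delta)$ pin down the utilities, and it suffices to count discount factors.

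\begin{definition}
A \emph{stream} is a real linear combination of monomials $\beta^l\delta^j$ with $0\leq l\leq j$. The \emph{date} of such a monomial is $j$. A stream \emph{ends by date $n$} if none of its terms has a date after $n$. A \emph{common factor} of two polynomials is a nonconstant polynomial that divides both in $\R[\beta,\delta]$.
\end{definition}

Sums and products of streams are streams, and dates add under multiplication. The entries of the bracket in \eqref{eq:recursion} are streams that end by date 1. By backward induction, those of $\bv_t$ are streams that end by date $T-t$.

\subsection{Exclusion restrictions}

Fix an action $k\neq K$. For $i\in\{a,b\}$, take a period $t_i<T$ and distinct states $x_{i,1}$ and $x_{i,2}$, and impose
\begin{equation}
\label{eq:exclusion}
u_{k,t_i}(x_{i,1})=u_{k,t_i}(x_{i,2}).
\end{equation}
The \emph{identified set} consists of the pairs $(\beta,\delta)$ for which the model generates the data with some utilities that satisfy both restrictions. Let
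\begin{align*}
c_i&=\ln\frac{s_{k,t_i}(x_{i,1})}{s_{K,t_i}(x_{i,1})}-\ln\frac{s_{k,t_i}(x_{i,2})}{s_{K,t_i}(x_{i,2})},\\
\bq_i&=\left[\bQ_k(x_{i,1})-\bQ_K(x_{i,1})\right]-\left[\bQ_k(x_{i,2})-\bQ_K(x_{i,2})\right].
\end{align*}
Differencing \eqref{eq:odds} between the two states shows that each pair in the identified set is a zero of
\begin{equation}
\label{eq:moment}
f_i(\beta,\delta)=c_i-\beta\delta\,\bq_i\bv_{t_i+1},\qquad i\in\{a,b\}.
\end{equation}
These are the polynomials of ADI's Theorem 2. Each $f_i$ is a stream that ends by date $T-t_i$.

\begin{example}
\label{ex:three}
If $T=3$ and $t_b=1$, then
\[
f_b=c_b-\beta\delta\,\bq_b\bmm_2-\beta\delta^2\,\bq_b\Qbar_2\bmm_3-\beta^2\delta^2\,\bq_b(\bQ_K-\Qbar_2)\bmm_3.
\]
This stream ends by date 2, although its total degree can be 4.
\end{example}

We now count the common zeros of two streams. We use the following consequence of unique factorization in $\R[\beta,\delta]$ \citep[Chapter IV, Section 2]{lang02}: if $f$ divides $gh$ and has no common factor with $g$, then $f$ divides $h$.

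\begin{lemma}[{\bf Counting}]
\label{l:count}
Let $f$ and $g$ be streams that end by dates $n$ and $n'$ and have no common factor. Then they have at most $nn'$ common zeros in $\R^2$.
\end{lemma}

\begin{proof}
At least one of the two, say $f$, is not divisible by $\delta$. Since $f$ is a stream, $f(\beta,0)$ is then a nonzero constant. Lowering $n$ if necessary, we may assume that $f$ has degree exactly $n$ in $\delta$.

Take $N$ distinct common zeros $(\beta_r,\delta_r)$. Because each $\delta_r\neq0$, the stream
\[
e_r=\prod_{l\neq r}\left[(\beta\delta-\beta_l\delta_l)^2+(\delta-\delta_l)^2\right]
\]
vanishes at all of them except the $r$th. It ends by date $d=2N$. Write $S[j,j')$ for the space of streams whose terms have dates in $\{j,\ldots,j'-1\}$, and consider the linear map
\begin{align*}
S[0,d+n')\times S[d,d+n)\times\R^N&\;\longrightarrow\;S[0,d+n'+n),\\
(p,h,\alpha)&\;\longmapsto\;pf+hg+\textstyle\sum_r\alpha_re_r.
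\end{align*}
This map is injective. Indeed, suppose that $pf+hg+\sum_r\alpha_re_r=0$. Evaluating at the $N$ zeros gives $\alpha=0$. So $f$ divides $hg=(\delta^dg)(h/\delta^d)$, and therefore divides the polynomial $h/\delta^d$. That polynomial has degree less than $n$ in $\delta$, so $h=0$, and then $p=0$.

Comparing dimensions, and using that there are $j+1$ monomials at date $j$,
\[
N\leq\dim S[d+n',d+n'+n)-\dim S[d,d+n)=nn'.\qedhere
\]
\end{proof}

\begin{theorem}[{\bf Identified set}]
\label{th:finite}
If $f_a$ and $f_b$ have no common factor, then the identified set under \eqref{eq:exclusion} has at most $(T-t_a)(T-t_b)$ elements.
\end{theorem}

\begin{proof}
Its elements are common zeros of $f_a$ and $f_b$, which are streams that end by dates $T-t_a$ and $T-t_b$. Apply Lemma \ref{l:count}.
\end{proof}

This is ADI's Theorem 2. The same lemma gives a little more. Label the restrictions so that $t_b\leq t_a$. The constants $c_a$ and $c_b$ are not both zero, or $\delta$ would be a common factor, so $\beta\delta\neq0$ at every common zero. If $c_a\neq0$, apply Lemma \ref{l:count} to $f_a$ and $(c_af_b-c_bf_a)/(\beta\delta)$. If $c_a=0$, apply it to $f_a/(\beta\delta)$ and $f_b$. In both cases the two polynomials are streams by \eqref{eq:moment} and have no common factor, and there are at most $(T-t_a)(T-t_b-1)$ solutions. In Example \ref{ex:three} with $t_a=2$, this is point identification, which ADI verified by direct calculation.

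\section{Extension to an infinite horizon}
\label{s:infinite}

\subsection{Model}

Now let the horizon be infinite, let utility be time invariant, and restrict $(\beta,\delta)$ to $\Theta=(0,1]\times[0,1)$. A \emph{stationary perception perfect strategy} satisfies \eqref{eq:w}--\eqref{eq:v} with all time subscripts removed. Since $\delta<1$, the linear equation \eqref{eq:v} has exactly one solution $\bv$ for any stationary strategy, and this is the strategy's long run value.

\subsection{Existence of a solution}

ADI (Theorem 3) look for a fixed point in choice probabilities. Their map involves a matrix inverse and $-\ln s_K$, which is undefined on part of the boundary of its domain. We look for one in values, as \citet{bayraktaretal23} do for entropy-regularized problems. With quasi-hyperbolic discounting, it is enough to update the values by one period. We use Brouwer's theorem, which says that a continuous map from a closed cube in $\R^J$ into itself has a fixed point.

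\begin{theorem}[{\bf Existence}]
For all utilities, transition matrices, and $(\beta,\delta)\in\Theta$, there is a stationary perception perfect strategy.
\end{theorem}

\begin{proof}
Given $\bv\in\R^J$, define $w$ by \eqref{eq:w} and $\sigma$ by \eqref{eq:sigma}, with ties going to the lowest action. Let $\Gamma(\bv)$ stack the right hand sides of \eqref{eq:v}. By \eqref{eq:logit}, its entries equal $\ln\sum_le^{w_l(x)}+(\delta-\beta\delta)\sum_ls_l(x)\bQ_l(x)\bv$, so $\Gamma$ is continuous. By \eqref{eq:v}, $\|\Gamma(\bv)\|_\infty\leq C+\delta\|\bv\|_\infty$, with $C=\max_{l,x}|u_l(x)|+\sum_l\E|\epsilon_l|$. Thus $\Gamma$ maps the cube $\|\bv\|_\infty\leq C/(1-\delta)$ into itself. At a fixed point, \eqref{eq:w}--\eqref{eq:v} all hold.
\end{proof}

\subsection{Identification}

Suppose that the data come from a stationary perception perfect strategy. Impose \eqref{eq:exclusion}, and define the identified set, $\bmm$, $\Qbar$, $c_i$, and $\bq_i$ as before, without time subscripts. Equation \eqref{eq:recursion} becomes
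\[
\bA\bv=\bmm,\quad\text{with}\quad\bA=\mathbf I-\beta\delta\,\bQ_K-(\delta-\beta\delta)\Qbar.
\]
On $\Theta$, $\mathbf I-\bA$ is $\delta$ times a stochastic matrix, so $\bA$ is invertible. By \eqref{eq:odds}, each pair in the identified set is a zero of
\begin{equation}
\label{eq:momentstat}
f_i(\beta,\delta)=|\bA|\left(c_i-\beta\delta\,\bq_i\bA^{-1}\bmm\right)
=\det\begin{pmatrix}\bA&\bmm\\ \beta\delta\,\bq_i&c_i\end{pmatrix},\qquad i\in\{a,b\}.
\end{equation}
These are ADI's stationary moment polynomials. The first $J$ columns of the matrix contain streams that end by date 1, and the last column is constant. So $f_i$ is a stream that ends by date $J$.

Let $\one$ be the $J\times1$ vector of ones. Because $\bA\one=(1-\delta)\one$ and $\bq_i\one=0$, the first $J$ columns sum to zero at $\delta=1$. Hence $1-\delta$ divides both $f_a$ and $f_b$, whatever the data. ADI's Theorem 5 assumes that there is no common factor, so it never applies.\footnote{As printed, that theorem points to the finite horizon equations. The surrounding text makes clear that \eqref{eq:momentstat} is meant.} The following result has a weaker hypothesis and a smaller bound.

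\begin{theorem}[{\bf Identified set}]
\label{th:stationary}
If the polynomials in \eqref{eq:momentstat} are nonzero and none of their common factors has a zero in $\Theta$, then the identified set has at most $(J-1)^2$ elements.
\end{theorem}

\begin{proof}
Write $f_i=\varphi g_i$, with $\varphi$ a greatest common divisor of $f_a$ and $f_b$. Then $g_a$ and $g_b$ have no common factor and vanish on the identified set. Because $1-\delta$ divides $\varphi$, they have degree at most $J-1$ in $\delta$. By Lemma \ref{l:count}, it suffices to show that they are streams.

Let the weight of a nonzero polynomial be the largest $l-j$ among its terms $\beta^l\delta^j$. Like any degree, weight adds under multiplication, and the nonzero streams are the polynomials of weight at most zero. Since $\varphi(1,0)\neq0$, $\varphi$ has a term with $j=0$, so its weight is at least zero. Thus the weight of $g_i$ is at most that of $f_i$.
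\end{proof}

The hypothesis of Theorem \ref{th:stationary} can be met by data that the model generates.

\begin{example}
Let $K=2$ and $\mathcal X=\{1,2,3,4\}$. Action 1 moves the state from $x$ to $\min\{x+1,4\}$, and action 2 moves it to 4. Restriction $a$ is $u_1(2)=u_1(4)$ and restriction $b$ is $u_1(1)=u_1(4)$. With $\mu=m(3)-m(4)$,
\begin{align*}
f_a&=(1-\delta)\left[c_a-\beta\delta\mu\right],\\
f_b&=(1-\delta)\left[c_b-\beta\delta\{m(2)-m(4)\}-\beta\delta(\delta-\beta\delta)s_1(2)\mu\right].
\end{align*}
If the data are generated with $\delta>0$ and $u_1(3)\neq u_1(4)$, then $\mu\neq0$ and $c_a\neq0$. The first bracket is irreducible, and the second is not constant on the curve where the first vanishes. So $1-\delta$ is the greatest common divisor.
\end{example}

Geometric discounting needs only one restriction. The polynomial $f_a(1,\delta)$ has constant term $c_a$ and, if $c_a=0$, linear term $-\delta\,\bq_a\bmm$. Unless both vanish, it has at most $J$ roots, one of which is $\delta=1$. This gives ADI's Theorem 6, with the bound $J-1$ of \citet{haoetal26}.

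Finally, under the usual rank condition for local identification, we can do without polynomial moment conditions and Lemma \ref{l:count} altogether. Let $\by=\beta\delta\bA^{-1}\bmm$, and stack the $\bq_i$ in a $2\times J$ matrix $\bq$ and the $c_i$ in a vector $\mathbf c$. The moment conditions read $\bq\by=\mathbf c$. Call a pair in the identified set \emph{regular} if the Jacobian of $\bq\by$ with respect to $(\beta,\delta)$ is nonsingular there. The next proof adapts the determinant that \citet{atkinson72} used in multiparameter eigenvalue problems. The binomial coefficient in its bound also counts the eigenvalues of generic rectangular problems of that kind; see \citet{shapiro09} and \citet{hochstenbachetal23}.

\begin{theorem}[{\bf Regular solutions}]
The identified set has at most $(J-1)(J-2)/2$ regular elements.
\end{theorem}

\begin{proof}
We may assume that there is one, so that $\bq$ has rank 2. Regular pairs have $\delta>0$, because $\by$ does not vary with $\beta$ at $\delta=0$. So they are distinguished by $\gamma=\beta\delta$ and $\eta=\delta-\beta\delta$. Take finitely many of them, indexed by $r$, and define the $2\times2$ matrices
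\[
\mathbf B_r(\bz)=\bq\bA_r^{-1}\begin{pmatrix}\bmm+\bQ_K\bz&\;\Qbar\bz\end{pmatrix},\qquad\bz\in\R^J.
\]
Differentiating $\by=\gamma(\bmm+\bQ_K\by)+\eta\Qbar\by$ shows that $\mathbf B_r(\by_r)$ is the Jacobian of $\bq\by$ with respect to $(\gamma,\eta)$ at pair $r$. Differencing the same equation between pairs $l$ and $r$ gives
\[
\mathbf B_r(\by_l)\begin{pmatrix}\gamma_l-\gamma_r\\ \eta_l-\eta_r\end{pmatrix}=\bq(\by_l-\by_r)=\mathbf 0.
\]
So $D_r(\bz)=\det\mathbf B_r(\bz)$, a polynomial of degree at most two, is nonzero at $\by_r$ and zero at every other $\by_l$. Since $\bq\bA_r^{-1}\one=\bq\one/(1-\delta_r)=\mathbf 0$, adding a multiple of $\one$ to $\bz$ changes neither $D_r(\bz)$ nor $\bq\bz$. The $D_r$ are therefore linearly independent on $\{\bz:\bq\bz=\mathbf c,\ z_J=0\}$. This affine space has dimension $J-3$, and the polynomials of degree at most two on it form a space of dimension $\binom{J-1}{2}$.
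\end{proof}

\section{Concluding remarks}

The proof of Theorem \ref{th:finite} uses the model only to show that the moment conditions are streams that end by known dates. Exclusion restrictions across actions or periods also give streams, by differencing \eqref{eq:odds}, so Lemma \ref{l:count} applies to them as it stands. Our results concern the number of solutions in the population. They do not address the difficulty, documented by ADI, of estimating $\beta$ and $\delta$ separately in finite samples.

\end{document}
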